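\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Sy}{\mathcal{S}^{\mathrm{sym}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title[Constrained Optimization with Decision-Only Communications]
{Constrained Optimization by Agents That Exchange Only Their Decisions:
An Exact Criterion for Smooth Time-Invariant Tracking and the Role of Global Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

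\begin{document}

\begin{abstract}
This paper determines which linear equality constraints a network of scalar agents can optimize over when each agent sees only its neighbors' decisions. Smooth time-invariant local controllers that track small changes of the private costs exist if and only if the orthogonal projector onto the feasible directions is a limit of inverses of matrices with the sparsity of the graph. In that case one controller, designed from the public constraints, converges exponentially for all smooth strongly convex costs, Lipschitz drifts and positive input gains within known bounds, also under event-triggered communications. Every constraint with $k$ degrees of freedom passes the test if the graph is globally rigid in $\R^{k-1}$. Global rigidity is also necessary for this when $k\le3$, and for every $k$ if the linearized response of the network is required to be symmetric. Consequences for resource allocation are given.
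\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

In many networked systems the agents must settle at the minimizer of a sum of private costs under common linear constraints. Often the only thing that an agent learns about a neighbor is its decision, such as a position or a power output. Sarafraz and Tavazoei \cite{ST} pose this problem for uncertain agents with event-triggered communications. They solve it when the constraints are \emph{compatible} with the graph, meaning that any two agents in a common constraint are neighbors. Each agent can then integrate the residuals of its own constraints to obtain the multipliers it needs. They also suggest relaxing compatibility by changing the Lagrangian \cite[Remark 3.3]{ST}.

We ask how far it can be relaxed by \emph{any} smooth time-invariant design: for which constraints and graphs do the neighbors' decisions carry enough information? The answer links distributed optimization with decentralized stabilization and with the rigidity of graphs.

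\subsection{Literature Review}
Compatibility is the usual condition under which augmented saddle-point dynamics are distributed \cite{RC,CN,ST}. If multipliers or other auxiliary variables may be transmitted, connectivity is enough \cite{YHL,Yar}. That is a different information pattern from ours.

The closest results concern projection onto a subspace. Barbarossa, Scutari and Battisti \cite{BSB} and Nassif, Vlaski and Sayed \cite{NVS} use a sparse matrix whose powers converge to the projector. Romero et al.\ \cite{Rom} write the projector as a polynomial in a sparse matrix. These works characterize the matrices that suit a prescribed iteration. They do not decide what other controllers can do when no such matrix exists. Costello and Egerstedt \cite{CE} show that time-varying local weights compute every linear map of positive determinant.

Stress matrices characterize generic global rigidity, by theorems of Connelly \cite{Con} and of Gortler, Healy and Thurston \cite{GHT}. Lin et al.\ \cite{Lin} use them as static feedback weights that steer agents into a subspace, and relate stabilizability on undirected graphs to universal rigidity. No private costs are optimized there.

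\subsection{Statement of Contributions}
We allow nonlinear controllers of arbitrary finite order. The contributions are as follows.
\begin{itemize}
\item \textbf{An exact replacement for compatibility.} Smooth time-invariant decision-only controllers that track cost changes, in the sense of Definition~\ref{def.track}, exist exactly when the projector onto the feasible directions is a limit of inverses of sparse matrices (Theorems~\ref{thm.nec} and~\ref{thm.suf}). This condition is strictly weaker than compatibility and than the condition of \cite{BSB,NVS} (Example~\ref{ex.path}). Under Assumptions~\ref{as.agent} and~\ref{as.cost}, it yields exact exponential convergence of uncertain agents, also with event-triggered broadcasts.
\item \textbf{Graphs that serve all constraints.} A graph that is globally rigid in $\R^{k-1}$ serves every constraint with $k$ degrees of freedom, generic or not. The converse holds for all $k$ among reciprocal networks, a class containing the saddle-point dynamics of \cite{ST}. For $k\le3$ it holds without reciprocity (Theorem~\ref{thm.rigid}). We do not settle the converse without reciprocity for general $k$.
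\end{itemize}

\subsection{Notations and Definitions}
The graph $\G$ on $\{1,\dots,n\}$ is undirected and connected, and $\mathcal N_i$ is the set of neighbors of $i$. The space $\Sp$ consists of the real $n\times n$ matrices whose $(i,j)$ entry vanishes whenever $i\ne j$ are not neighbors. Its symmetric members form $\Sy$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for a coordinate vector, $\one$ for a vector of ones, and $a_+=\max\{a,0\}$. A matrix is \emph{generic} if its entries are algebraically independent over $\mathbb Q$. A rational matrix is \emph{stable} if it has no pole in $\operatorname{Re}s\ge0$.

\begin{Def}[Admissibility]\label{def.adm}
A subspace $V\subset\R^n$ with orthogonal projector $P$ is \emph{admissible} if $A_l^{-1}\to P$ for some sequence of invertible $A_l\in\Sp$. It is \emph{symmetrically admissible} if the $A_l$ can be taken in $\Sy$.
\end{Def}

\begin{Def}[Global rigidity]
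The graph $\G$ is \emph{globally rigid} in $\R^{k-1}$ if a generic placement of its vertices there is determined up to isometry by its edge lengths. For $k=1$, every connected graph counts as globally rigid.
\end{Def}

\subsection{Organization}
Section~\ref{sec.problem} states the problem and Section~\ref{sec.main} solves it. Section~\ref{sec.app} treats resource allocation and examples, and Section~\ref{sec.concl} concludes. One combinatorial proof is deferred to the Appendix.

\section{Problem Statement}\label{sec.problem}

Consider scalar agents
\begin{equation}\label{agent}
\dot x_i=q_i(x_i)+\beta_iu_i,\qquad i=1,\dots,n,
\end{equation}
where $q_i=p_i+\Delta p_i$ and $\beta_i=b_i+\Delta b_i$ in the notation of \cite{ST}. They are to reach the solution $x^\star$ of
\begin{equation}\label{opt}
\min_{x\in\R^n}\ f(x)=\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\quad Cx=d.
\end{equation}

\begin{As}[Agents]\label{as.agent}
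The unknown $q_i$ and $\beta_i$ satisfy $q_i\in C^1$, $|q_i'|\le L_q$ and $0<\underline\beta\le\beta_i\le\bar\beta$, with known bounds.
\end{As}

\begin{As}[Optimization problem]\label{as.cost}
The cost $f_i\in C^2$ is known only to agent $i$, and $0<\underline M\le f_i''\le\bar M$ with known bounds. The matrix $C\in\R^{m\times n}$ has rank $m$, with $1\le m<n$. The data $C$, $d$ and $\G$ may be used in designing the controllers.
\end{As}

After translating $x$ by a feasible point, we take $d=0$. Put $V=\ker C$ and $k=n-m$, and let $P$ be the orthogonal projector onto $V$.

For necessity we need only the \emph{test costs} $f_i(x_i)=\frac{\bar M}{2}(x_i-\theta_i)^2$, for which $x^\star=P\theta$. We ask that a network at rest follow a small change of these costs without being restarted.

\begin{Def}[Tracking network]\label{def.track}
Suppose that under the test costs agent $i$, together with its controller, is a finite-dimensional system
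\begin{equation}\label{network}
\dot\zeta_i=\phi_i\big(\zeta_i,(x_j)_{j\in\mathcal N_i},\theta_i\big),\qquad\phi_i\in C^1,
\end{equation}
whose first coordinate is the decision $x_i$. This is a \emph{tracking network} if there are an equilibrium $\zeta^0$ for $\theta=0$ and a function $\omega(t)\to0$ such that, for all small constant $\theta$, the solution from $\zeta^0$ satisfies
\begin{equation}\label{track}
|x(t)-P\theta|\le\omega(t)|\theta|\qquad\text{for all }t\ge0.
\end{equation}
The network is \emph{reciprocal} if the transfer matrix $G(s)$ from $\theta$ to $x$ of its linearization at $\zeta^0$ is symmetric.
\end{Def}

No rate of convergence and no internal stability are required. The decision may be a physical state or a computed one. For compatible $C$, the saddle-point dynamics underlying \cite{ST}, with local copies of the multipliers, form a reciprocal tracking network with
\[
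G(s)=\bar M\big((s+\bar M)I+(1+s^{-1})C^\top C\big)^{-1}.
\]

\begin{Prob}\label{prob}
Find all pairs $(C,\G)$ that have a tracking network. For these pairs, steer the agents \eqref{agent} to $x^\star$ using only event-triggered broadcasts of the $x_i$. Determine which graphs serve every $C$ of a given rank.
\end{Prob}

\section{Main Results}\label{sec.main}

We first show that admissibility of $V$ is necessary, then that it is sufficient. After that we relate it to the graph.

\subsection{A condition that every tracking network obeys}

\begin{Thm}[Necessity]\label{thm.nec}
If a tracking network exists, then $V$ is admissible. If a reciprocal one exists, then $V$ is symmetrically admissible.
\end{Thm}

\begin{proof}
The matrix $\partial x(t)/\partial\theta$ at $\theta=0$ is the step response of the linearization. By \eqref{track}, it is within $\omega(t)$ of $P$. The final value theorem gives $G(s)\to P$ as $s\downarrow0$.

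Linearizing \eqref{network} for one agent at a time gives
\[
x_i=\sum_{j\in\mathcal N_i}T_{ij}(s)x_j+r_i(s)\theta_i
\]
with strictly proper rational coefficients. Thus $(I-T)G=R$, where $R=\diag(r_i)$ and $\det(I-T)\not\equiv0$. Evaluate this at a small $s>0$ at which all entries are finite and $I-T$ is invertible. For small $\eta>0$, the matrix $(R+\eta I)^{-1}(I-T)$ lies in $\Sp$, and its inverse tends to $G(s)$ as $\eta\to0$. So $G(s)$ is a limit of inverses of members of $\Sp$, and hence so is $P$.

Now let $G(s)$ be symmetric, and put $J=\{i:r_i(s)\ne0\}$. The columns of $G(s)$ outside $J$ vanish, and therefore so do those rows. It follows that $(I-T)_{JJ}G_{JJ}=R_{JJ}$. Hence $G(s)+\eta\sum_{i\notin J}e_ie_i^\top$ has its inverse in $\Sy$ for $\eta>0$, and we conclude as before.
\end{proof}

\begin{Rem}[Time invariance is essential]\label{rem.clock}
If the $\phi_i$ may be periodic in time, integrator agents can achieve \eqref{track} on every connected graph. Let $\psi_i\in\R^{n+1}$ consist of $x_i$ and an estimate $\hat\theta^i$ of $\theta$. Let $v_i$ have the corresponding components $(P\hat\theta^i)_i-x_i$, $\theta_i-\hat\theta^i_i$ and, for $l\ne i$, $\hat\theta^j_l-\hat\theta^i_l$, where $j$ follows $i$ on a shortest path to $l$. The system $\dot\psi=v$ is triangular and exponentially stable, with $x=P\theta$ at equilibrium.

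Put $\rho(t)=(1,\sqrt2\cos t,\dots,\sqrt2\cos nt)^\top$, so that $\rho\rho^\top$ has mean $I$. By averaging, $\dot\psi_i=\varepsilon\rho\rho^\top v_i$ converges exponentially to the same equilibrium for small $\varepsilon>0$. Here $\dot\psi_i=\rho\dot x_i$. Starting from zero, a neighbor therefore recovers $\psi_i=\rho x_i-\int_0^t\dot\rho\,x_i$ from $x_i$ alone. This use of time variation is in the spirit of \cite{Cor,CE}. Likewise, Theorem~\ref{thm.nec} does not apply to hybrid schemes that encode data in event times.
\end{Rem}

\subsection{Optimization by uncertain agents with event-triggered communications}

The idea is to choose an analytic curve of sparse matrices whose inverses tend to $P$, and to read its parameter as the Laplace variable. We use two classical results.

\begin{Lem}[Curve selection {\cite[Lemma 3.1]{Mil}}]\label{lem.curve}
Let a set $X$ in a Euclidean space be defined by finitely many polynomial equations and strict inequalities, and let $a$ lie in its closure. Then some real analytic curve $c(s)$, $0\le s<s_0$, has $c(0)=a$ and $c(s)\in X$ for $s>0$.
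\end{Lem}

\begin{Lem}[Decentralized stabilization \cite{WD}]\label{lem.WD}
Consider a square plant $\dot z=F_0z+B_0u$ with output $H_0z$. Suppose that no point of the closed right half-plane is an eigenvalue of $F_0-B_0DH_0$ for all real diagonal $D$. Then some diagonal proper rational controller stabilizes the plant internally.
\end{Lem}

\begin{Lem}[A local filter with static gain $P$]\label{lem.filter}
Let $V$ be admissible. There are $A(s)=\sum_{j=0}^rA_js^{-j}$ with $A_j\in\Sp$, and a diagonal proper rational $K(s)$, with the following property. Realize each row of
\begin{equation}\label{filter}
\nu=A(s)(y+\delta),\qquad y=s^{-1}K(s)(\vartheta-\nu)
\end{equation}
minimally, and restrict the interconnection to the subspace reachable from zero by the inputs $(\vartheta,\delta)$. The resulting system
\begin{equation}\label{ss}
\dot\chi=F\chi+B_1\vartheta+B_2\delta,\qquad y=H\chi
\end{equation}
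has $F$ Hurwitz and $-HF^{-1}B_1=P$. If $V$ is symmetrically admissible, the $A_j$ can be taken symmetric.
\end{Lem}

\begin{proof}
The condition $\Sigma^{-1}\in\Sp$ says that $\adj\Sigma\in\Sp$ and $(\det\Sigma)^2>0$. Lemma~\ref{lem.curve} gives an analytic $\Sigma_0(s)$ with $\Sigma_0(0)=P$ and $\Sigma_0(s)^{-1}\in\Sp$ for small $s>0$. The same holds with $\Sy$ in the symmetric case. Let $A(s)$ be the Laurent series of $\Sigma_0^{-1}$ with the positive powers removed. Then $A=\Sigma_0^{-1}(I+O(s))$. So the rational matrix $\Sigma=A^{-1}$ is analytic at $0$, and $\Sigma(0)=P$.

Take a minimal realization of the strictly proper plant $\Pi=A/s$. Its only eigenvalue is $0$. Unit negative feedback preserves minimality and gives the transfer matrix
\[
(I+\Pi)^{-1}\Pi=(I+s\Sigma)^{-1},
\]
which has no pole at $0$. So the choices $D=0$ and $D=I$ in Lemma~\ref{lem.WD} have no eigenvalue in common. Let $K$ be a diagonal stabilizing controller. With $E=(I+\Pi K)^{-1}$ and $N=E\Pi$, the matrices $E$, $N$, $KE$ and $KN$ are stable. Also $E=sN\Sigma$, so $E(0)=0$.

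Solving \eqref{filter} gives
\[
\vartheta-\nu=E\vartheta-sN\delta,\qquad y=s^{-1}KE\,\vartheta-KN\delta.
\]
The matrix $s^{-1}KE=KN\Sigma$ has no pole at $0$, so it is stable. Hence the inputs and outputs of all blocks in \eqref{filter} depend on $(\vartheta,\delta)$ through stable transfer matrices. The state of an observable block is a linear combination of its input, its output and their derivatives. Thus the transfer matrix to the whole state is stable, and $F$ is Hurwitz on the reachable subspace. Finally, for $\delta=0$ we have $y=\Sigma\nu=\Sigma(I-E)\vartheta$, whose static gain is $P$.
\end{proof}

Let $\tilde x_j$ be the last broadcast value of $x_j$. Agent $i$ runs
\begin{equation}\label{controller}
\begin{aligned}
\dot\vartheta_i&=\varepsilon\big(-\vartheta_i+y_i-f_i'(y_i)/\bar M\big),\\
\nu_i&=\textstyle\sum_{j\in\mathcal N_i\cup\{i\}}A_{ij}(s)\tilde x_j,
&y_i&=s^{-1}K_i(s)(\vartheta_i-\nu_i),\\
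\dot\xi_i&=x_i-y_i,&u_i&=-g(x_i-y_i+\xi_i),
\end{aligned}
\end{equation}
with the filters in the second line started at zero. It broadcasts $x_i$ at the times
\begin{equation}\label{trigger}
t_0^i=0,\qquad t^i_{l+1}=\inf\big\{t\ge t^i_l+\tau:\ |x_i(t)-x_i(t^i_l)|>\gamma|\dot\vartheta_i(t)|\big\}.
\end{equation}
Apart from the filter, the ingredients are standard. They are a slow gradient step, a high-gain PI loop, and a relative trigger with an enforced waiting time (compare \cite{TC}).

\begin{Thm}[Sufficiency]\label{thm.suf}
Let Assumptions~\ref{as.agent} and~\ref{as.cost} hold, and let $V$ be admissible. There are $\varepsilon,g,\gamma,\tau>0$, depending only on $C$, $\G$ and the known bounds, such that the following hold for \eqref{agent} and \eqref{controller}.
\begin{enumerate}
\item From every $x(0)$, the state $x(t)$ converges exponentially to $x^\star$, and all controller states converge. This holds both for $\tilde x=x$ and under \eqref{trigger}, where the broadcasts of each agent are at least $\tau$ apart.
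\item For $\tilde x=x$, the closed loop is a tracking network. It is reciprocal if the $A_j$ are symmetric.
\end{enumerate}
Consequently, a tracking network exists if and only if $V$ is admissible, and a reciprocal one exists if and only if $V$ is symmetrically admissible.
\end{Thm}

\begin{proof}
The filters obey \eqref{ss} with $\delta=\tilde x-y$. The map $\Psi(y)=y-\nabla f(y)/\bar M$ has Lipschitz constant $\varrho=1-\underline M/\bar M<1$. Since $\nabla f(x^\star)\perp V$, we have $P\Psi(x^\star)=x^\star$. Put $\xi_i^\star=q_i(x_i^\star)/(g\beta_i)$ and
\[
a=\vartheta-\Psi(x^\star),\quad b=\chi+F^{-1}B_1\vartheta,\quad h=\xi-\xi^\star,\quad\sigma=x-y+h,\quad w=\tilde x-x.
\]
Then $y-x^\star=Pa+Hb$, $x-y=\sigma-h$ and $\delta=\sigma-h+w$. The dynamics are
\begin{align*}
\dot a&=\varepsilon\big(-a+\Psi(y)-\Psi(x^\star)\big),&
\dot b&=Fb+B_2\delta+F^{-1}B_1\dot a,\\
\dot h&=\sigma-h,&
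\dot\sigma&=\dot x-H(Fb+B_2\delta)+\sigma-h,
\end{align*}
where $\dot x=q(x)-q(x^\star)-g\diag(\beta_i)\sigma$. All constants below are uniform over the permitted agents and costs.

Let $Q\succ0$ solve $F^\top Q+QF=-I$, and put $U_1=|a|^2+b^\top Qb$. With $c$ independent of $\varepsilon$ and $g$,
\[
\dot U_1\le-2\varepsilon(1-\varrho)|a|^2-(1-c\varepsilon)|b|^2+c\varepsilon|a||b|+c|b||\delta|.
\]
Fix $\varepsilon$ so small that the first three terms form a negative definite quadratic form. Young's inequality then gives $c_1,c_2>0$ with
\[
\dot U_1\le-c_1(|a|^2+|b|^2)+c_2(|\sigma|^2+|h|^2+|w|^2).
\]
Moreover $\frac{d}{dt}|h|^2\le|\sigma|^2-|h|^2$ and, with $c'$ independent of $g$,
\[
\tfrac{d}{dt}|\sigma|^2\le-2g\underline\beta|\sigma|^2+c'|\sigma|\big(|a|+|b|+|h|+|\sigma|+|w|\big).
\]
Put $U=U_1+(c_2+1)|h|^2+|\sigma|^2$. For a sufficiently large fixed $g$, there are $\lambda,c_3>0$ with
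\begin{equation}\label{lyap}
\dot U\le-2\lambda U+c_3|w|^2.
\end{equation}
This proves (1) when $w=0$.

Under \eqref{trigger}, solutions exist for all time, because events are locally finite and the vector field is globally Lipschitz. During a waiting period $w_i$ is an integral of $\dot x_i$, and afterwards it is below the threshold. Hence
\[
|w_i(t)|\le\gamma|\dot\vartheta_i(t)|+\int_{(t-\tau)_+}^t|\dot x_i|.
\]
Both $|\dot\vartheta|$ and $|\dot x|$ are bounded by constant multiples of $\sqrt U$. Set $U(t)=U(0)$ for $t<0$. For small $\gamma$ and $\tau$, \eqref{lyap} gives
\[
\dot U(t)\le-2\lambda U(t)+\lambda\sup_{[t-\tau,t]}U.
\]
By Halanay's inequality \cite{Hal}, this implies $U(t)\le U(0)e^{-\lambda't}$ with $\lambda'>0$ depending only on $\lambda$ and $\tau$. This completes (1).

For (2), the test costs give $\Psi\equiv\theta$. For $\theta=0$, the point $x=\vartheta=0$, $\chi=0$, $\xi_i=q_i(0)/(g\beta_i)$ is an equilibrium. Starting there with another $\theta$ gives $U(0)=O(|\theta|^2)$, so \eqref{lyap} implies \eqref{track}. In the linearization, $x=\Lambda(s)(\vartheta-A(s)x)$ with $\Lambda$ diagonal. Therefore
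\[
G(s)=\frac{\varepsilon}{s+\varepsilon}(I+\Lambda A)^{-1}\Lambda,
\]
which is symmetric when $A$ is. The last assertion follows with Theorem~\ref{thm.nec}.
\end{proof}

\subsection{Graphs that serve all constraints}

Call $\G$ \emph{$k$-universal} if every $C$ of rank $n-k$ has a tracking network. Call it \emph{reciprocally $k$-universal} if every such $C$ has a reciprocal one. To study these properties, we pass from inverses to kernels.

\begin{Lem}[Admissibility and sparse kernels]\label{lem.kernel}
The following statements hold, as do their versions for $\Sy$ and symmetric admissibility.
\begin{enumerate}
\item If $W\in\Sp$ and $\ker W=\ker W^\top=V$, then $V$ is admissible. Limits of admissible subspaces are admissible.
\item Let $V$ be admissible and spanned by a generic $n\times k$ matrix, and let all degrees in $\G$ be at least $k-1$. Then there are $W_l\in\Sp$ of rank $n-k$ with $\ker W_l\to V$ and $\ker W_l^\top\to V$.
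\end{enumerate}
\end{Lem}

\begin{proof}
Write matrices in blocks with respect to an orthonormal basis adapted to $V\oplus V^\perp$. In (1), $W=\diag(0,W_{22})$ with $W_{22}$ invertible, so $(I+W/s)^{-1}\to P$ as $s\to0$. The claim about limits is immediate from Definition~\ref{def.adm}.

For (2), let $z_i^\top$ be the rows of the chosen basis matrix of $V$. Any $k$ of them are independent. For $B=(b_{ij})\in\Sp$, the first diagonal block is $B_{11}=\sum b_{ij}z_iz_j^\top$. For each $i$, the vectors $z_j$ with $j\in\mathcal N_i\cup\{i\}$ span $\R^k$. Hence $B\mapsto B_{11}$ maps $\Sp$ onto $\R^{k\times k}$, and $\Sy$ onto the symmetric matrices. Choose $B^0\in\Sy$ with $B^0_{11}=I$.

A matrix $\Sigma$ near $P$ factors as $\Sigma=L\diag(\Sigma_{11},\Delta)R$, with $L$ block unit lower triangular and $R$ block unit upper triangular. The factors are smooth in $\Sigma$, and $L=R=I$, $\Delta=0$ at $P$. For $(\Sigma,B)$ near $(P,B^0)$, define
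\[
B'=RBL,\qquad X=(I-\Delta B'_{22})^{-1}\Delta,\qquad
\Phi=\Sigma_{11}^{-1}-B'_{11}-B'_{12}XB'_{21}.
\]
The map $\Phi$ is smooth, $\Phi(P,B)=I-B_{11}$, and $\Phi$ is symmetric when $\Sigma$ and $B$ are. Given $\Sigma_l=A_l^{-1}\to P$, the implicit function theorem yields $B_l\to B^0$ in $\Sp$ with $\Phi(\Sigma_l,B_l)=0$. In the symmetric case it yields $B_l\in\Sy$.

Put $W_l=A_l-B_l$. Then $RW_lL=\diag(\Sigma_{11}^{-1},\Delta^{-1})-B'$. Its lower right block has inverse $X$, and its Schur complement is $\Phi=0$. So $W_l$ has rank $n-k$. Its right and left kernels are spanned by the columns and the rows, respectively, of
\[
L\begin{bmatrix}I\\XB'_{21}\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I&B'_{12}X\end{bmatrix}R.
\]
Both tend to $V$, since $X\to0$.
\end{proof}

Part (1) covers compatible constraints, with $W=C^\top C$. It also covers a sparse $\mathcal A$ with $\mathcal A^l\to P$ as in \cite{BSB,NVS}, with $W=I-\mathcal A$.

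A \emph{stress matrix} of a placement $p\in\R^{n\times(k-1)}$ is an $\Omega\in\Sy$ with $\Omega\,[\one\ \ p]=0$.

\begin{Lem}[Global rigidity \cite{Con,GHT,JJ}]\label{lem.GHT}
Let $n>k$ and let $p\in\R^{n\times(k-1)}$ be generic. Then $\G$ is globally rigid in $\R^{k-1}$ if and only if $p$ has a stress matrix of rank $n-k$. For $k=2$, this holds exactly when $\G$ is $2$-connected. For $k=3$, it holds exactly when $\G$ is $3$-connected and stays rigid in the plane after the removal of any edge.
\end{Lem}

For $k=1$, the Laplacian is the required stress matrix.

\begin{Thm}[Universality and global rigidity]\label{thm.rigid}
Let $1\le k<n$.
\begin{enumerate}
\item Every $k$-universal graph is $k$-connected.
\item $\G$ is reciprocally $k$-universal if and only if it is globally rigid in $\R^{k-1}$.
\item For $k\le3$, $\G$ is $k$-universal if and only if it is globally rigid in $\R^{k-1}$.
\end{enumerate}
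\end{Thm}

\begin{proof}
By Theorems~\ref{thm.nec} and~\ref{thm.suf}, we may argue with admissibility.

(1) Suppose that the vertices split into $I,S,J$, where $|S|<k$, the sets $I$ and $J$ are nonempty, and no edge joins them. Let $A\in\Sp$ have inverse $\Sigma$. The columns $Ae_j$, $j\in J$, are independent and supported on $J\cup S$. Their images $e_j$ under $\Sigma$ vanish on $I\cup S$. So $\Sigma_{I\cup S,\,J\cup S}$ has rank at most $|S|$, and this bound passes to the projector of any admissible subspace.

Choose $i\in I$, $j\in J$, and a set $S'\supseteq S$ of size $k-1$ that avoids $i$ and $j$. Let $V$ be spanned by $e_i+e_j$ and the $e_l$, $l\in S'$. Then $P_{S\cup\{i\},\,S\cup\{j\}}$ has rank $|S|+1$. So $V$ is not admissible.

(2) A generic $Z\in\R^{n\times k}$ can be written as $Z=D[\one\ \ p]$, with $D$ invertible and diagonal and $p$ generic. If $\G$ is globally rigid, take $\Omega$ from Lemma~\ref{lem.GHT}. The kernel of $D^{-1}\Omega D^{-1}\in\Sy$ is the range of $Z$. Generic matrices are dense, so Lemma~\ref{lem.kernel}(1) makes every $k$-dimensional subspace symmetrically admissible.

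Conversely, let $\G$ be reciprocally $k$-universal. Let $\mathcal Z$ be the set of $n\times k$ matrices annihilated by some $W\in\Sy$ of rank $n-k$. By (1) and Lemma~\ref{lem.kernel}(2), a generic $Z$ lies in the closure of $\mathcal Z$. By the Tarski--Seidenberg theorem, membership in $\mathcal Z$ is decided by the signs of finitely many nonzero polynomials with rational coefficients. None of them vanishes at $Z$, so membership is constant near $Z$. Thus $Z\in\mathcal Z$. The corresponding $DWD$ is a stress matrix of $p$ of rank $n-k$, and Lemma~\ref{lem.GHT} applies.

(3) Sufficiency follows from (2). For $k\le2$, necessity follows from (1) and Lemma~\ref{lem.GHT}. Necessity for $k=3$ is proved in the Appendix.
\end{proof}

\section{Application in Resource Allocation and Examples}\label{sec.app}

\subsection{Case I: one balance constraint}
For a single constraint, the compatibility assumption of \cite{ST} cannot be relaxed.

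\begin{Cor}\label{cor.one}
If $m=1$, a tracking network exists if and only if the agents that occur in the constraint are pairwise neighbors.
\end{Cor}

\begin{proof}
If they are, apply Lemma~\ref{lem.kernel}(1) to $W=C^\top C$. Conversely, let $A_l^{-1}\to P$ with $A_l\in\Sp$. Then $\adj(A_l^{-1})=A_l/\det A_l$ lies in $\Sp$ and tends to $\adj P=C^\top C/(CC^\top)$. So $C^\top C\in\Sp$.
\end{proof}

\begin{Ex}
Economic dispatch has one balance constraint involving all generators. It therefore has a tracking network only on the complete graph. In particular, there is none on the $59$-generator ring with five chords of \cite[Example 2]{ST}. The method of \cite{YHL} is not affected, because it transmits multipliers.

Now add a coordinator, numbered $0$, which is adjacent to all generators and subject to $x_0=0$. Let $c$ be the indicator vector of the generators. The matrix $W=e_0c^\top+ce_0^\top$ has the required kernel, so a star suffices. The coordinator plays the role of the virtual agent of \cite{RC,ST}, and $\int x_0$ acts as the price.
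\end{Ex}

\subsection{Case II: several constraints}
With more constraints, compatibility is far from necessary.

\begin{Ex}
Let the feasible allocations be the combinations $x=Z\alpha$ of $k$ independent public profiles. For $k=2$, Theorem~\ref{thm.rigid} shows that a ring serves every $Z$. Yet on a ring with $n\ge4$ a compatible constraint involves at most two agents, and for generic $Z$ no nonzero constraint of that kind holds. For $k=3$, a wheel serves every $Z$. The triangular prism does not: it is $3$-connected, but it has only $2n-3$ edges and is not globally rigid in the plane.
\end{Ex}

\begin{Ex}\label{ex.path}
One sparse matrix is not always enough. On the path $1$--$2$--$3$--$4$, impose $x_2=x_3=0$ and $x_1=x_4$. Columns $1$ and $4$ of any $W\in\Sp$ have disjoint supports, so $W(e_1+e_4)=0$ forces $We_1=0$. Hence no $W\in\Sp$ has kernel $V$. These constraints have no compatible form, and no sparse matrix has powers converging to $P$.

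Nevertheless $V$ is admissible. Let $\mathcal L$ be the Laplacian of the path, and put
\[
A(s)=I+s^{-1}D_s^{-1}\mathcal LD_s^{-1},\qquad D_s=\diag(1,s,s,1).
\]
This symmetric matrix fixes $(1,s,s,1)^\top$, and its other eigenvalues tend to infinity as $s\downarrow0$. So $A(s)^{-1}\to P$. The middle agents end at zero, and they relay information through the integrals of their transients.
\end{Ex}

\begin{Ex}\label{ex.oct}
For an individual $C$, reciprocity can be a real restriction. Let $C$ have the columns $c_1,c_1,c_2,c_2,c_3,c_3$, where $c_1=e_1$, $c_2=e_2$ and $c_3=e_1+e_2$ in $\R^2$. Join two agents when their columns differ. For a nonzero skew-symmetric $J\in\R^{2\times2}$, the matrix $W=C^\top JC$ satisfies Lemma~\ref{lem.kernel}(1). So a tracking network exists.

Suppose that $A_l^{-1}\to P$ with $A_l\in\Sy$. Then $\|A_l\|\to\infty$, and a limit point of $A_l/\|A_l\|$ is a nonzero $W\in\Sy$ with $WP=0$. Thus $W=C^\top SC$ with $S$ symmetric. The missing edges give $c_j^\top Sc_j=0$ for $j=1,2,3$, which forces $S=0$. So no reciprocal tracking network exists.
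\end{Ex}

\section{Conclusion}\label{sec.concl}

For smooth time-invariant networks that exchange only decisions, tracking is possible exactly when the feasible projector is a limit of inverses of sparse matrices. Under Assumptions~\ref{as.agent} and~\ref{as.cost}, uncertain dynamics and event-triggered broadcasts need no further condition on the graph. Global rigidity characterizes the graphs that serve all constraints with $k$ degrees of freedom, for reciprocal networks in general and for all tracking networks when $k\le3$.

It remains open whether reciprocity can be dropped from Theorem~\ref{thm.rigid}(2) for every $k$. Example~\ref{ex.oct} shows that this cannot be done one constraint matrix at a time. Also, our filters are designed centrally and rely on exact initialization. Bounds on their order and on the convergence rate would be of interest.

\appendix
\section{Proof of Theorem~\ref{thm.rigid} for $k=3$}

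Call a family of vertex sets $Q_a$, each of size at least two, \emph{thin} if
\begin{equation}\label{thin}
\sum_{a\in I}(2|Q_a|-3)\le2\Big|\bigcup_{a\in I}Q_a\Big|-3\qquad\text{for every nonempty }I.
\end{equation}
Two members of a thin family share at most one vertex. Removing a vertex from a member of size at least three preserves thinness, because it lowers the left side by $2$ and the right side by at most $2$. Deleting a member, or replacing a triple by some of its pairs, also preserves thinness.

The main step shows that skew-symmetric couplings cannot tie the members of a thin family together. Such couplings are the dependencies of Kalai's hyperconnectivity matroid \cite{Kal}. The count below is in the style of \cite{LY}.

\begin{Lem}[Splitting of skew-symmetric matrices]\label{lem.skew}
Let $Z\in\R^{n\times3}$ be generic and let $\{Q_a\}$ be thin. Let $K_a$ be skew-symmetric and supported on $Q_a\times Q_a$. If $\sum_aK_aZ=0$, then $K_aZ=0$ for every $a$.
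\end{Lem}

\begin{proof}
Write $z_i^\top$ for the rows of $Z$, and put $F_a=K_aZ$. Then $\sum_aF_a=0$, and each $Z^\top F_a$ is skew-symmetric. Suppose that some $F_a$ is nonzero. Discard the zero ones, and let $S_a\subseteq Q_a$ index the nonzero rows of $F_a$.

If $|S_a|\le3$, extend $S_a$ to a triple. The rows of $Z$ on this triple form an invertible matrix, so $F_a=K'Z$ with $K'$ supported on the triple. This $K'$ is skew-symmetric, and its rows outside $S_a$ vanish. Hence $|S_a|\ne1$, and $F_a$ is a sum of \emph{bars} within $S_a$. A bar $ij$ is a matrix with row $i$ equal to $\kappa_{ij}z_j^\top$, row $j$ equal to $\kappa_{ji}z_i^\top$ and other rows zero, where $\kappa_{ij}=-\kappa_{ji}\ne0$. Replace each such $F_a$ by its bars, and call the remaining supports, of size at least four, \emph{bodies}.

The supports form a thin family. Let $n'$ be the size of their union. Every vertex of the union lies in at least two supports, because the matrices sum to zero. Call it \emph{free}, \emph{private} or \emph{shared} if it lies in no body, one body or several bodies, respectively. At a free vertex $i$ we have $\sum_j\kappa_{ij}z_j=0$, so at least four bars meet there.

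\emph{Claim.} If a body $S$ has $t$ shared vertices, and $\ell$ bars meet its private vertices, then $2t+\ell\ge6$.

Suppose that $2t+\ell\le5$. Each private vertex meets a bar, so $\ell\ge|S|-t\ge4-t$, and hence $t\le1$. The same inequalities show that at most one private vertex of $S$ meets two bars, and that none meets more. The other ends of these $\ell$ bars lie outside $S$. By \eqref{thin}, each outside vertex meets at most two of them. A cycle would need two private vertices with two bars each. So these bars form vertex-disjoint paths with at most $5-2t$ edges in total.

Let $\bar z_i$ be the image of $z_i$ modulo the vector of the shared vertex, if there is one, and let $\bar z_i=z_i$ otherwise. Let $F$ be the matrix of the body. Its row at a private vertex $i$ is $-\sum_j\kappa_{ij}z_j^\top$. Skew-symmetry of $Z^\top F$ gives
\[
\sum\kappa_{ij}\big(\bar z_i\bar z_j^\top+\bar z_j\bar z_i^\top\big)=0,
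\]
where the sum runs over the $\ell\ge1$ bars. But these symmetric products are independent. By genericity, it suffices to check this for one choice of the vectors. For $t=0$, lay the paths end to end along the sequence $e_1,e_1,e_2,e_2,e_3,e_3$. For $t=1$, use $e_1,e_1,e_2,e_2$ and place the shared vertex at $e_3$. In both cases the products are distinct monomials. This contradiction proves the claim.

Counting the ends of bars at free and private vertices, we obtain
\begin{align*}
2\sum_a(2|S_a|-3)&\ge4\,\#\{\text{free}\}+\sum_{\text{bodies}}(4|S|-6+\ell)\\
&\ge4\,\#\{\text{free}\}+\sum_{\text{bodies}}\big(4(|S|-t)+2t\big)\ge4n'.
\end{align*}
The last step holds because each shared vertex lies in at least two bodies. By \eqref{thin}, the left side is at most $4n'-6$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm.rigid}(3) for $k=3$]
Suppose that $\G$ is $3$-universal but not globally rigid in the plane. It is $3$-connected by part (1).

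We use the following facts from \cite[Section 3]{JJ}. The edges of $\G$ split into the components of its planar rigidity matroid. The rows of the generic rigidity matrix that belong to different components span independent subspaces. Each component is rigid on its vertex set $Q_a$, so it has rank $2|Q_a|-3$. A component with more than one edge stays rigid after the removal of any edge.

It follows that $\{Q_a\}$ is thin. By Lemma~\ref{lem.GHT}, it has at least two members. Add all missing edges inside each $Q_a$. This preserves universality and does not change the row spaces just mentioned. From now on, $\Sp$ refers to the enlarged graph.

Fix a generic $Z\in\R^{n\times3}$. For $(Y',Z')$ near $(Z,Z)$, put
\[
\mathcal W(Y',Z')=\{W\in\Sp:\ WZ'=0,\ W^\top Y'=0\}.
\]
Let $\mathcal W_a(Y',Z')$ consist of its members supported on $Q_a\times Q_a$. This subspace has dimension $(|Q_a|-3)_+^2$. The sum of the $\mathcal W_a$ is direct. Indeed, in a vanishing sum each term is diagonal, because the $Q_a$ share at most one vertex. A diagonal matrix that annihilates $Z'$ is zero.

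We claim that
\begin{equation}\label{split}
\mathcal W(Y',Z')=\bigoplus_a\mathcal W_a(Y',Z').
\end{equation}
At $(Z,Z)$, split $W$ into its symmetric and skew-symmetric parts, both of which annihilate $Z$. After the diagonal scaling used in part (2), the symmetric part is a stress matrix, that is, a dependence among the rows of the rigidity matrix. It splits because the row spaces of the components are independent. The skew-symmetric part splits by Lemma~\ref{lem.skew}. This proves \eqref{split} at $(Z,Z)$. The dimension of the left side is upper semicontinuous, and that of the right side is constant. So \eqref{split} holds nearby as well.

Thus every $W\in\mathcal W(Y',Z')$ has rank at most $\sum_a(|Q_a|-3)_+$. If all $|Q_a|\le3$, this bound is $0<n-3$. Otherwise, note that $2(|Q_a|-3)_+$ is smaller than $2|Q_a|-3$ by $1$ for a pair and by $3$ for a larger set. There are at least two members, so \eqref{thin} gives
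\[
2\sum_a(|Q_a|-3)_+\le2n-7.
\]
In both cases the rank is less than $n-3$. But the range of $Z$ is admissible, so Lemma~\ref{lem.kernel}(2) supplies matrices of rank $n-3$ in $\mathcal W(Y_l,Z_l)$ with $Y_l,Z_l\to Z$. This contradiction completes the proof.
\end{proof}

\end{document}
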